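# Variational Convexity and Convexification by Lipschitz Changes of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variationally convex function shares a piece of its subgradient graph with a convex function. For lower-$\mathcal C^1$ functions on $\mathbb R^n$, this property at a stationary point is shown to hold exactly when all small tilts of the function become locally convex under uniformly bi-Lipschitz changes of variables. The corresponding equivalence for strong convexity also holds for convex functions composed with $\mathcal C^2$ mappings under the basic constraint qualification. That covers nonlinear and conic programming without nondegeneracy or strict complementarity. When the hypothesis holds for all multipliers, perturbation parameters can be left unchanged, and the convexity obtained is joint. A global convexification theorem is proved for lower-$\mathcal C^1$ functions with bounded level sets. Examples show that the change of variables cannot in general be $\mathcal C^1$.

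**Keywords:** *variational convexity, hidden convexity, nonsmooth Morse lemma, tilt stability, variational sufficiency, bi-Lipschitz equivalence*

## 1 Introduction and statement of results

Variational convexity was introduced by Rockafellar in [13], and it underlies the local duality in [14] and the stability theory in [2]. In [15] he extended it to a scale of levels that also takes in prox-regularity. The property says that a function cannot be told apart from a convex one by its subgradients near a given vector. It offers only a lower bound at points where no such subgradients occur, and for a nonsmooth function those may be almost all points. Our purpose is to determine how convex such a function really is.

Let $f$ be a closed proper function on a Euclidean space, with limiting subgradient mapping $\partial f$ as in [16]. Call a function $s$-*convex* if it is convex after subtraction of $\frac s2|\cdot|^2$. Then $f$ is *variationally $s$-convex* at $\bar z$ for $\bar p\in\partial f(\bar z)$ if there are an open convex neighborhood $\mathcal Z\times\mathcal P$ of $(\bar z,\bar p)$, a number $\rho>f(\bar z)$, and a closed proper $s$-convex function $\widehat f$ with $\widehat f\le f$ on $\mathcal Z$, such that

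$$\begin{gathered}\{(z,p)\in\mathcal Z\times\mathcal P \mid p\in\partial f(z),\ f(z)<\rho\}=(\mathcal Z\times\mathcal P)\cap\operatorname{gph}\partial\widehat f,\\ \text{with } f(z)=\widehat f(z)\text{ at all these pairs.}\end{gathered}\tag{1.1}$$

*Variational convexity* is the case $s=0$, and *variational strong convexity* means that some $s>0$ works. The function $|x_2-x_1^2|+x_1^2$ has the latter property at the origin for the subgradient $0$, although it has small subgradients only along a parabola. In this example, straightening the parabola makes the function convex. In general there is no smooth structure to straighten.

To accommodate perturbed optimization problems, we write $z=(x,u)$ and $p=(v,y)$ in $\mathbb R^n\times\mathbb R^m$, where $x$ is the decision variable and $u$ is a parameter. The case $m=0$ is included. The point $\bar z$ is assumed stationary in the sense that the multiplier set

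$$Y=\{y\mid(0,y)\in\partial f(\bar z)\}\tag{1.2}$$

is nonempty. For $m=0$ this just means $0\in\partial f(\bar x)$. Two standard classes of functions will be treated.

**(L)** $f$ is *lower-$\mathcal C^1$* around $\bar z$. That is, it is locally the maximum of a family of $\mathcal C^1$ functions indexed by a compact space, with values and gradients jointly continuous [16, 10.29]. All finite $s$-convex functions are of this type.

**(A)** $f$ is *strongly amenable*, with the constraint qualification imposed in $x$. That is, $f=\theta\circ F$ near $\bar z$, with $\theta$ closed proper convex and $F$ of class $\mathcal C^2$, and

$$\lambda\in N_{\operatorname{dom}\theta}(F(\bar z)),\quad\nabla_xF(\bar z)^{\mathsf T}\lambda=0\quad\Longrightarrow\quad\lambda=0.\tag{1.3}$$

By a $K$-*chart* on an open set $Z$ we mean a mapping $\Phi(x,u)=(\xi(x,u),u)$ into $\mathbb R^n\times\mathbb R^m$ with

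$$K^{-1}|z'-z|\le|\Phi(z')-\Phi(z)|\le K|z'-z|\quad\text{for }z,z'\in Z.$$

Its image is open, by invariance of domain. Say that $f$ has *stable hidden convexity* at $\bar z$ if there are an open neighborhood $Z$ of $\bar z$ and a constant $K$ such that, for every $v$ near $0$,

$$f(x,u)-\langle v,x\rangle=g_v(\Phi_v(x,u))\quad\text{for all }(x,u)\in Z,\tag{1.4}$$

where $\Phi_v$ is a $K$-chart and $g_v$ is closed proper convex on $\mathbb R^n\times\mathbb R^m$. If the $g_v$ can all be taken $\sigma$-convex for one $\sigma>0$, we speak of *stable hidden strong convexity*. The equation includes infinite values, so $\Phi_v$ convexifies the constraints along with the objective.

**Theorem 1** (equivalence with hidden convexity)**.** *Let $Y\neq\emptyset$.*

(a) *Under* (L), *$f$ is variationally convex at $\bar z$ for every $(0,y)$ with $y\in Y$ if and only if it has stable hidden convexity at $\bar z$.*

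(b) *Under* (L) *or* (A), *$f$ is variationally strongly convex at $\bar z$ for every $(0,y)$ with $y\in Y$ if and only if it has stable hidden strong convexity at $\bar z$.*

The tilts are needed for the equivalence. The function $(x_2-x_1^2)^2$ is convex in smooth coordinates without being variationally convex at the origin.

The main application is to generalized nonlinear programming, where

$$\varphi(x,u)=f_0(x)+\theta(G(x)+u)\tag{1.5}$$

with $f_0$ and $G$ of class $\mathcal C^2$ and $\theta$ closed proper convex. The *strong variational sufficient condition* of [14] holds at $\bar x$ for a multiplier $y$ if $\varphi+\frac r2|u|^2$ is variationally strongly convex at $(\bar x,0)$ for $(0,y)$, for some $r\ge0$.

**Corollary** (convex normal form for constrained problems)**.** *In* (1.5), *let $\bar x$ have at least one multiplier and satisfy $N_{\operatorname{dom}\theta}(G(\bar x))\cap\ker\nabla G(\bar x)^{\mathsf T}=\{0\}$.*

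(a) *$\bar x$ is a tilt-stable local minimizer of $\varphi(\cdot,0)$ if and only if $\varphi(\cdot,0)$ has stable hidden strong convexity at $\bar x$.*

(b) *The strong variational sufficient condition holds for every multiplier if and only if $\varphi+\frac r2|u|^2$ has stable hidden strong convexity at $(\bar x,0)$ for some $r\ge0$.*

Under (b), the whole augmented family of perturbed problems is locally a jointly convex family, written in other decision variables. This applies at every fully stable minimizer satisfying the constraint qualification [2, Theorem 1.1]. In classical nonlinear programming it applies under the Mangasarian–Fromovitz condition together with the strong second-order sufficient condition for all multipliers [14, Example 1].

The hypothesis in Theorem 1 will be used in the form of uniform growth: for some neighborhood $Z$ of $\bar z$ and some $\delta>0$,

$$\begin{gathered}f(z')\ge f(z)+\langle p,z'-z\rangle+\tfrac s2|z'-z|^2\\ \text{when }z,z'\in Z,\quad p=(v,y)\in\partial f(z),\quad|v|\le\delta.\end{gathered}\tag{1.6}$$

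In the lower-$\mathcal C^1$ case without parameters, we can say more about both the convex function and the chart.

**Theorem 2** (determination by small subgradients)**.** *Let $m=0$, and let $f$ be lower-$\mathcal C^1$ around $\bar x$ with $0\in\partial f(\bar x)$.*

(a) *Let $\widehat f$ also be lower-$\mathcal C^1$ around $\bar x$ with $0\in\partial\widehat f(\bar x)$. Suppose, for some $\delta>0$, that the two functions agree at all nearby points where either has a subgradient of norm at most $\delta$. Then $f=\widehat f\circ\Phi$ near $\bar x$ for a chart $\Phi$ fixing the points where they agree. In particular this holds, at any level $s\in\mathbb R$, for every $\widehat f$ in* (1.1) *with $\bar p=0$ that is finite near $\bar x$.*

(b) *Suppose* (1.6) *holds with $s=0$, and let $L\ge\delta$ be a Lipschitz constant for $f$ near $\bar x$. For a small closed ball $D$ around $\bar x$, set*

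$$g(x)=\min_{x'\in D}\{f(x')+\delta|x-x'|\},\qquad\Phi(x)=x+\frac{f(x)-g(x)}{\delta^2}\,\nabla g(x),\tag{1.7}$$

*with $\Phi(x)=x$ where $f(x)=g(x)$. Then, near $\bar x$, $g$ is convex and is differentiable wherever $g<f$, the mapping $\Phi$ is a $(4L/\delta)$-chart, and $f=g\circ\Phi$.*

The constant in (b) does not depend on the dimension. The local property also has a global consequence.

**Theorem 3** (global convexification)**.** *Let $f$ be lower-$\mathcal C^1$ on $\mathbb R^n$, with all sets $\{f\le\alpha\}$ bounded. Suppose $f$ is variationally convex at $x$ for $0$ whenever $0\in\partial f(x)$. Then $f=g\circ\Phi$ on $\mathbb R^n$ for a finite convex function $g$ and a homeomorphism $\Phi$ of $\mathbb R^n$ such that $\Phi$ and $\Phi^{-1}$ are locally Lipschitz.*

This transfers facts about convex functions that involve all of their values. For instance, fix $\alpha>\min f$. The probability measures on $\{f\le\alpha\}$ with densities proportional to $e^{-\beta f}$ then satisfy a Poincaré inequality with a constant independent of $\beta\ge0$. Indeed, up to a Jacobian factor bounded above and away from zero, $\Phi$ carries them to log-concave measures on one compact convex set, and those have uniformly bounded Poincaré constants [3].

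The last theorem explains the restrictions in Theorem 1. Here $\iota$ denotes an indicator function, and variational convexity refers to the origin of $\mathbb R^2$ and the subgradient $0$.

**Theorem 4** (counterexamples)**.**

(a) *For $0<c<1/5$, the function $c|x|^2+\max\{|x_2|-x_1^2,0\}$ satisfies* (L) *and* (A) *and is variationally strongly convex. Any $K$-chart making it convex near $0$ has $K^2\ge1/(5c)$, and no $\mathcal C^1$ diffeomorphism makes it convex there.*

*None of the following can be made convex near $0$ even by a homeomorphism:*

(b) *the function $|x_2|+\iota_{\{x_2\ge-x_1^2\}}$, which satisfies* (A) *and is variationally convex;*

(c) *the function $|x|^2+\iota_{\{|x_2|\le x_1^2\}}$, which has the composite form in* (A) *without* (1.3) *and is variationally strongly convex;*

(d) *a certain Lipschitz function that is variationally strongly convex.*

Theorem 1 can be viewed as a Morse lemma. The normal forms for nonlinear programs in Jongen, Jonker and Twilt [9] rest on independent constraint gradients and strict complementarity. Ioffe and Schwartzman [8] treat $\mathcal C^{1,1}$ functions. Global normal forms were obtained for smooth Lyapunov functions by Grüne, Sontag and Wirth [7], and for smooth Polyak–Łojasiewicz functions by Boumal, Criscitiello and Rebjock [4]. Here the function may be nonsmooth, multipliers need not be unique, and in part (a) no growth away from the minimizers is assumed.

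The closest earlier result on variational convexity is that of Khanh, Mordukhovich and Phat [10], who characterize it, under prox-regularity and prox-boundedness, by local convexity of Moreau envelopes. Like the convex-concave augmented Lagrangians of [14], that concerns an auxiliary function, whereas (1.4) represents $f$ itself. Hidden convexity in the sense of a change of variables is the standing assumption in the complexity analysis of Fatkhullin, He and Hu [5]. Their Proposition 1, on the optimality of stationary points, contains the idea behind the easy direction of Theorem 1.

The proofs adapt several known devices. Deforming one function into another along a vector field is standard in singularity theory, as in Kuo [11], and our field comes from a Whitney covering. The function $g$ in (1.7) is a Pasch–Hausdorff envelope. Bending a region to make it convex is familiar for sets of positive reach; see Bangert [1]. The main additional step is a convex minorant that retains the large subgradients caused by constraints as well as the small ones. Its gap from $f$ is then Lipschitz even when neither function is.

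We do not use the characterizations by monotonicity in [15].[^1]

[^1]: The implication (c′)⇒(a) in the cited version of [15] fails without regularity of the subgradient. For $\min\{|x_2|,\,2|x_1|-|x_2|\}$, the pairs in the subgradient graph with $|v_2|<1$ are exactly those with $x_2=0=v_1$. The graph is thus locally maximal monotone around $(0,0)$, but the origin is not a local minimizer. Under (L) or (A), all subgradients near $\bar z$ are regular.

## 2 Proving the results

In all local arguments we take $\bar z=0$ and $f(0)=0$, and under (A) also $F(0)=0$. Vectors in $\mathbb R^n$ are identified with vectors in $\mathbb R^n\times\{0\}$, and $B(z,r)$ denotes a closed ball.

**Proof of Theorem 4.** We verify variational convexity through (1.6), which suffices by Lemma 1 below.

In (a), each subgradient at $x$ has the form $v=2cx+\lambda(-2x_1,\pm1)$ with $\lambda\ge0$. It is the gradient at $x$ of the quadratic $c|x'|^2+\lambda(\pm x_2'-x_1'^2)$, which lies below $f$ and touches it at $x$. For $(x,v)$ near $(0,0)$ we have $\lambda\le c/2$, so (1.6) holds with $s=c$.

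Suppose $f=g\circ\Phi$ near $0$ for a convex $g$ and a $K$-chart $\Phi$. For small $t>0$, the discs of radius $r=t/(5c)$ around $a_\pm=(\pm\sqrt{t/(4c)},0)$ lie in $\{f\le t\}$. Hence $g\le t$ within distance $r/K$ of $\Phi(a_\pm)$, and by convexity within that distance of the segment joining them. The preimage of the segment crosses the line $x_1=0$, and $f\le t$ on the disc of radius $r/K^2$ around the crossing point. Since $f(0,x_2)\ge|x_2|$, we get $r/K^2\le t$, that is, $K^2\ge1/(5c)$. A $\mathcal C^1$ diffeomorphism, followed by the inverse of its derivative at $0$, would give local charts with $K$ arbitrarily near $1$.

In (b), subgradients with $|v|<1$ occur only where $x_2=0$, and they have $v_1=0$. As $f\ge|x_2|$, (1.6) holds with $s=0$. In (c), the quadratic minorants used for (a), with $c=1$, give (1.6) with $s=1$.

Suppose that in either case $f=g\circ\Phi$ near $0$ with $g$ convex and $\Phi$ a homeomorphism. The points $(\pm\varepsilon,0)$ are interior to $\operatorname{dom}f$, so the segment joining their images is interior to $\operatorname{dom}g$. For small $\varepsilon$, its preimage is a curve in $\operatorname{int}\operatorname{dom}f$ that crosses $x_1=0$. The crossing is at the origin: in (b) because $f\le0$ along the curve, and in (c) because no other point of that line is in $\operatorname{dom}f$. But the origin is not interior to $\operatorname{dom}f$.

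For (d), take

$$f=\max\{|x|_\infty,\ \sup\nolimits_{k\ge1}P_k\},\qquad P_k(x)=\tfrac{11}{10}4^{-k}-2|x_1-4^{-k}|-|x_2|.$$

Near any $x\ne0$, $f$ equals either $|x|_\infty$ or $\max\{x_1,P_k\}$ for a single $k$. In the second case it decreases at rate at least $1$ along one of the vectors $(-1,\pm3)$. In both cases all subgradients at $x$ have norm at least $1/\sqrt{10}$. Together with $f\ge|x|_\infty$ and $f(0)=0$, this gives (1.6) with $\delta=1/4$ and $s=1$. However, the points $(4^{-k},0)$ are strict local maximizers, which a convex function cannot have. $\square$

We turn to the positive results, starting with two estimates. Under (L), $f$ is locally Lipschitz, its subgradients are regular, and $\partial f(z)$ is the convex hull of the active gradients [16, 10.31]. By uniform continuity of those gradients, for every $\varepsilon>0$,

$$f(z')\ge f(z)+\langle p,z'-z\rangle-\varepsilon|z'-z|\quad\text{for }p\in\partial f(z)\tag{2.1}$$

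when $|z'-z|$ is small enough. This is uniform over compact subsets of the open set where $f$ is lower-$\mathcal C^1$.

Under (A), the subgradients at $z$ near $0$ are regular and are the vectors $p=\nabla F(z)^{\mathsf T}\lambda$ with $\lambda\in\partial\theta(F(z))$ [16, 10.6 and 10.25]. The ratio $|\lambda|/(1+|v|)$ is bounded for $z$ near $0$. Otherwise there would be $z_k\to0$ and $\lambda_k$ for which it tends to infinity. For $w\in\operatorname{dom}\theta$ and large $k$ we have $\langle\lambda_k,w-F(z_k)\rangle\le\theta(w)+1$, so a cluster point of $\lambda_k/|\lambda_k|$ would violate (1.3). The subgradient inequality for $\theta$ and a Taylor expansion of $F$ now provide a constant $C$ such that

$$|p|\le C(1+|v|),\qquad f(z')\ge f(z)+\langle p,z'-z\rangle-C(1+|v|)|z'-z|^2\tag{2.2}$$

for all $z,z'$ near $0$ and $p=(v,y)\in\partial f(z)$.

The first lemma is essentially known; compare [13] and [2, Proposition 2.6].

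**Lemma 1** (uniform growth over all multipliers)**.** *For any closed proper $f$, condition* (1.6) *implies variational $s$-convexity at $0$ for every $(0,y)$ with $y\in Y$. Under* (L) *or* (A) *the converse holds, and variational strong convexity for all these subgradients implies* (1.6) *for some $s>0$.*

**Proof.** Assume (1.6) and fix $\bar y\in Y$. Subtracting $\frac s2|z|^2+\langle\bar y,u\rangle$ and shrinking $Z$ and $\delta$, we reduce to $s=0$ and $\bar y=0$. Then $f\ge0$ on $Z$.

Let $\widehat f$ be the supremum of the affine functions $f(z)+\langle p,\cdot-z\rangle$ over the pairs with $z\in Z$, $p\in\partial f(z)$ and $|p|<\delta$. It is finite, convex, and at most $f$ on $Z$. These pairs belong to $\operatorname{gph}\partial\widehat f$ and satisfy $\widehat f(z)=f(z)\le\delta|z|$.

Now take $(z,p)\in\operatorname{gph}\partial\widehat f$ near $(0,0)$, and let $z'$ minimize $f+\frac12|\cdot-z-p|^2$ over a fixed closed ball around $0$ in $Z$. Comparison with the origin shows that $p'=z+p-z'$ has $|p'|\le|z+p|$. Thus $z'$ is interior to the ball and $(z',p')$ is one of our pairs. Monotonicity of $\partial\widehat f$ gives $0\le\langle p'-p,z'-z\rangle=-|z'-z|^2$, so $(z,p)=(z',p')$. This proves (1.1).

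Conversely, (1.1) gives the inequality in (1.6) for $z'\in\mathcal Z$ and all pairs $(z,p)$ in (1.1). Suppose $z_k\to0$ and $(v_k,y_k)\in\partial f(z_k)$ with $v_k\to0$. By Lipschitz continuity under (L), or by (2.2) under (A), the $y_k$ are bounded and $f(z_k)\to0$. Their cluster points therefore lie in $Y$, and in particular $Y$ is compact.

Cover $\{0\}\times Y$ by finitely many of the sets $\mathcal P$. By the sequential property just noted, every subgradient pair with $z$ and $v$ small enough belongs to one of the corresponding sets (1.1). This yields (1.6), with the least of the finitely many levels $s$. $\square$

The next lemma produces the charts, and it involves no convexity assumption on the functions.

**Lemma 2** (sliding one function onto another)**.** *Let $f_0,f_1$ be proper functions agreeing on a nonempty compact convex set $S$, and let $O$ be an open neighborhood of $S$. Put $\Omega=\{z\in O\mid f_0(z)\ne f_1(z)\}$, and let $d=|f_1-f_0|$ on $\Omega$ and $d=0$ on $O\setminus\Omega$. Assume the following for positive constants $\ell,\delta,M$.*

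(i) *$d$ is finite and continuous on $O$, and $f_0,f_1$ are locally $\ell$-Lipschitz on the open set $\Omega$.*

(ii) *Each $z\in\Omega$ near enough to $S$ has a "foot" $z_0=z-tb$, with $t>0$, $b\in\mathbb R^n\times\{0\}$ and $|b|\le1$, such that for $i=0,1$,*

$$f_i(z)\ge f_i(z_0)+\delta t,\qquad d(z)\le Mt,\tag{2.3}$$

*and such that, whenever $z'\in\Omega\cap B(z,t)$ and $p\in\partial f_i(z')$,*

$$f_i(z_0)\ge f_i(z')+\langle p,z_0-z'\rangle-\tfrac\delta8|z_0-z'|.\tag{2.4}$$

*Then there are an open neighborhood $Z$ of $S$ and a constant $K$ with the following property. For every $(\delta/4)$-Lipschitz function $q$ on $\mathbb R^n\times\mathbb R^m$, there is a $K$-chart $\Phi$ on $Z$, fixing the points outside $\Omega$, such that $f_0+q=(f_1+q)\circ\Phi$ on $Z$.*

**Proof.** Write $O_r=\{z\mid\operatorname{dist}(z,S)<r\}$. Choose $r$ so that $O_{2r}\subset O$ and (ii) applies on $\Omega\cap O_r$. By (i), $d$ is $2\ell$-Lipschitz on the convex set $O_{2r}$. Let

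$$c=\frac\delta4,\qquad\kappa=\min\Big\{\frac1{4\ell},\ \frac1M,\ \frac\delta{8\ell M}\Big\}.$$

For $z\in\Omega\cap O_r$, the ball $B(z,\kappa d(z))$ lies in $O_{2r}\cap B(z,t)$, and on it $\frac12d(z)\le d\le\frac32d(z)$. In particular it lies in $\Omega$. For $z'$ in this ball and $p\in\partial f_i(z')$, (2.3) and (2.4) give

$$t\langle p,b\rangle\ge f_i(z')-f_i(z_0)-\tfrac\delta4t-\ell\kappa d(z)\ge\tfrac{3\delta}4t-2\ell\kappa d(z)\ge2ct.\tag{2.5}$$

Thus both functions increase in the direction $b$ throughout the ball.

*The vector field.* Choose a maximal family of points $z_j\in\Omega\cap O_r$ for which the balls $B(z_j,\kappa d_j/8)$ are disjoint, where $d_j=d(z_j)$. With $b_j$ the vector from (ii) at $z_j$, define on the whole space

$$\omega_j(z)=\max\{\kappa d_j-|z-z_j|,0\},\qquad\omega=\sum_j\omega_j,\qquad\Xi=\sum_j\omega_jb_j.$$

If $\omega_j(z)>0$, then $z\in\Omega$ and $\frac23d(z)\le d_j\le2d(z)$. The disjoint balls for these indices have radii at least $\kappa d(z)/12$ and lie in $B(z,3\kappa d(z))$. There are therefore at most $N=36^{n+m}$ of them. It follows that $\Xi$ is $2N$-Lipschitz, vanishes outside $\Omega$, and satisfies $|\Xi|\le\omega$.

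For $z\in\Omega\cap O_r$, maximality gives a $j$ with $|z-z_j|\le\kappa(d(z)+d_j)/8$. Then $|d(z)-d_j|\le(d(z)+d_j)/16$, so $d_j\ge\frac{15}{17}d(z)$ and

$$\omega(z)\ge\kappa\,(7d_j-d(z))/8\ge\kappa d(z)/2.\tag{2.6}$$

*The mapping.* Let $\phi_\tau$ be the flow of $\Xi$. It preserves $u$, fixes the points outside $\Omega$, and leaves $\Omega$ invariant. Put $T=2/(c\kappa)$ and $E=\exp(2NT)$. For $|\tau|\le T$, $\phi_\tau$ is $E$-Lipschitz and so maps $O_{r/E}$ into $O_r$.

Let $h_i=f_i+q$. By (2.5) and the chain rule for Lipschitz functions, almost everywhere along any trajectory in $\Omega$,

$$\frac{d}{d\tau}h_i\ge2c\omega-c|\Xi|\ge c\omega\ge c|\Xi|.\tag{2.7}$$

Inside $O_r$ we also have $c\omega\ge d/T$, by (2.6). Hence for $z\in\Omega\cap O_{r/E}$ the function

$$\lambda\in[0,1]\ \mapsto\ \big((1-\lambda)h_0+\lambda h_1\big)(\phi_{\lambda T}(z))$$

has derivative at least $-d+T(d/T)=0$ almost everywhere. This gives $h_1(\phi_T(z))\ge h_0(z)$. Reversing time gives $h_1(\phi_{-T}(z))\le h_0(z)$.

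So the trajectory through $z$ contains a point $\Phi(z)=\phi_{\tau(z)}(z)$ with $|\tau(z)|\le T$ and $h_1(\Phi(z))=h_0(z)$. By (2.7), no other point of the trajectory has this value of $h_1$. Outside $\Omega$, set $\Phi(z)=z$.

*The Lipschitz bounds.* Let $z\in\Omega\cap O_{r/E}$, and let $z'$ be near $z$. The point $w'=\phi_{\tau(z)}(z')$ is within $E|z'-z|$ of $\Phi(z)$ and lies on the same trajectory as $\Phi(z')$. By (2.7),

$$c\,|\Phi(z')-w'|\le|h_0(z')-h_1(w')|\le(\ell+c)(1+E)|z'-z|.$$

If instead $z\notin\Omega$, the flow fixes $z$, so $|\Phi(z')-z|\le E|z'-z|$. At every point of the convex set $O_{r/E}$, the pointwise Lipschitz modulus of $\Phi$ is thus at most $K=E+(\ell+c)(1+E)/c$. Hence $\Phi$ is $K$-Lipschitz on that set.

Exchanging $f_0$ and $f_1$ gives a $K$-Lipschitz mapping $\Psi$ on the same set. Uniqueness along trajectories shows that $\Psi\circ\Phi$ is the identity on $Z=O_{r/E^2}$. Therefore $\Phi$ is a $K$-chart on $Z$. $\square$

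We next construct a convex function to which Lemma 2 applies. The vector $e$ below will be $0$ under (L). Under (A) it will point into the feasible set.

**Lemma 3** (the convex model)**.** *Let $f$ be closed with $f(0)=0$ and $0\in\partial f(0)$. Let $e\in\mathbb R^n$ and $\eta,\delta,M>0$, and put $\gamma(p)=\langle v,e\rangle+\eta|v|$ for $p=(v,y)$. Assume the following, with $Z$ an open ball around $0$.*

(H1) *$f(z+tw)\le f(z)+Mt$ when $z,z+tw\in Z$, $t\ge0$, $w\in\mathbb R^n\times\mathbb R^m$ and $|w-e|\le2\eta$.*

(H2) *$f(z')\ge f(z)+\langle p,z'-z\rangle$ when $z,z'\in Z$, $p\in\partial f(z)$ and $\gamma(p)\le\delta$.*

(H3) *For any $\ell,\varepsilon>0$, inequality* (2.1) *holds for $|p|\le\ell$ and all $z,z'$ near enough to $0$.*

*Then there are a closed proper convex function $g$ and a number $c>0$ with the following property. For each ball $W$ around $0$ there are an open neighborhood $Z'$ of $0$ and a constant $K$ such that every $c$-Lipschitz function $q$ on $W$ admits a $K$-chart $\Phi:Z'\to W$ with $\Phi(0)=0$ and $f+q=(g+q)\circ\Phi$ on $Z'$.*

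**Proof.** Dividing $e,\eta,\delta,M$ by $|e|+\eta$, we may assume $|e|+\eta=1$. Then $\gamma$ is the support function of

$$\mathcal B=\{b\in\mathbb R^n\times\{0\}\mid|b-e|\le\eta\},$$

a subset of the unit ball. Put $\ell=M/\eta$, and shrink the radius $r$ of $Z$ so that (H3) holds on $Z$ with this $\ell$ and $\varepsilon=\delta/8$. Define

$$g(z')=\sup\{f(z)+\langle p,z'-z\rangle\mid z\in Z,\ p\in\partial f(z),\ \gamma(p)\le\delta\}.$$

This function is closed and convex. We have $0\le g\le f$ on $Z$, and

$$g(z+tb)\le g(z)+\delta t\quad\text{for }b\in\mathcal B,\ t\ge0.\tag{2.8}$$

By (H1), all subgradients of $f$ on $Z$ satisfy $\langle v,e\rangle+2\eta|p|\le M$. Hence $g$ also satisfies (H1), and its subgradients obey the same bound. For the subgradients of either function on $Z$, it follows that

$$\gamma(p)\ge0\quad\Longrightarrow\quad|p|\le\ell.\tag{2.9}$$

Let $O$ be an open ball around $0$ on which $|z|+2(\ell+\delta)|z|/\delta<r/4$, and let $\Omega=\{z\in O\mid g(z)<f(z)\}$. We verify the hypotheses of Lemma 2 for $f_0=f$, $f_1=g$ and $S=\{0\}$. Write $D=B(0,r/2)$.

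*A bound on $f$ in $\Omega$.* Fix $z\in\Omega$, and let $z_k$ minimize $f+k|\cdot-z|^2$ over $D$. The minimum values $\mu_k$ increase to $f(z)$, whether or not that is finite. Comparison with the origin gives $|z_k|\le2|z|<r/2$, so $p_k=2k(z-z_k)\in\partial f(z_k)$.

If $\gamma(p_k)\le\delta$, then $g(z)\ge f(z_k)+2k|z-z_k|^2\ge\mu_k$, which is impossible for large $k$. Thus eventually $|p_k|\le\ell$ by (2.9), and $z_k\to z$. Applying (2.1) from $z_k$ to the origin and using lower semicontinuity, we obtain

$$f(z)\le(\ell+\delta)|z|\quad\text{for }z\in\Omega.\tag{2.10}$$

*Existence of feet.* For $z\in\Omega$, minimize

$$f(z')+\delta t+k|z-z'-tb|^2\quad\text{over }z'\in D,\ t\ge0,\ b\in\mathcal B.$$

The minimum is at most $f(z)$. Minimizers therefore have $t\le f(z)/\delta$, and $z-z'-tb\to0$ as $k\to\infty$. By (2.10) and the choice of $O$, $z'$ is interior to $D$ for large $k$. Then $p=2k(z-z'-tb)$ belongs to $\partial f(z')$.

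The pairs $(tb,t)$ range over a convex cone, and optimality over this cone gives $\gamma(p)\le\delta$ and $\langle p,tb\rangle=\delta t$. Consequently

$$g(z)\ge f(z')+\langle p,z-z'\rangle\ge f(z')+\delta t.$$

Along a subsequence we obtain in the limit a point $z_0=z-tb\in D$ with $g(z)\ge f(z_0)+\delta t$. Combining this with (2.8) and $g\le f$, we find

$$f(z_0)=g(z_0),\qquad g(z)=g(z_0)+\delta t,\qquad0<t\le f(z)/\delta,\tag{2.11}$$

where $t>0$ because $z\in\Omega$. By (H1), $f(z)-g(z)\le f(z)-f(z_0)\le Mt$. This establishes (2.3).

*Regularity of the gap.* By (H1), $g\le f\le f(z_0)+Mt$ on $B(z,\eta t)$. So $g$ is continuous at $z$, and since $f$ is closed, $\Omega$ is open.

At $z\in\Omega$, every $p\in\partial f(z)$ has $\gamma(p)>\delta$, for otherwise $g(z)=f(z)$. Every $p\in\partial g(z)$ has $\gamma(p)\ge\langle p,b\rangle\ge\delta$, by (2.11). In view of (2.9), both functions are finite on $\Omega$ with subgradients bounded by $\ell$. They are therefore locally $\ell$-Lipschitz there [16, 9.13]. Inequality (2.4) now follows from (H3) for $f$ and from convexity for $g$.

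Finally, let $z_k\in\Omega$ converge to $z^*\in O\setminus\Omega$. The value $f(z^*)$ is finite by (2.10). Using (2.1) at $z_k$, we get

$$\limsup f(z_k)\le f(z^*)=g(z^*)\le\liminf g(z_k).$$

Thus $d(z_k)\to0$, and $d$ is continuous on $O$.

Lemma 2 now applies, and we take $c=\delta/4$. A $c$-Lipschitz function on $W$ extends to the whole space with the same constant. The resulting charts fix $0$ and are $K$-Lipschitz, so they all map one small neighborhood $Z'\subset W$ into $W$. $\square$

**Proof of Theorem 1.** *From hidden convexity to variational convexity.* Assume (1.4) with $\sigma$-convex functions $g_v$, where $\sigma\ge0$. Take $p=(v,y)\in\partial f(z)$ with $z$ and $v$ small, and put $h(\xi,u)=g_v(\xi,u)-\langle y,u\rangle$. Because charts preserve $u$,

$$h(\Phi_v(z'))=f(z')-\langle p,z'\rangle\quad\text{for }z'\in Z.$$

The subgradient $p$ is regular, and $\Phi_v$ has an open image and a Lipschitz inverse. Hence $0$ is a regular subgradient of $h$ at $\Phi_v(z)$. The $\sigma$-convexity of $h$ gives

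$$h(\Phi_v(z'))\ge h(\Phi_v(z))+\frac\sigma{2K^2}|z'-z|^2.$$

This is (1.6) with $s=\sigma/K^2$, and Lemma 1 applies.

For the other direction we may assume (1.6), by Lemma 1, with $s=0$ in (a) and $s>0$ in (b). Fix $\bar y\in Y$.

*The lower-$\mathcal C^1$ case.* The function $f-\frac s2|z|^2-\langle\bar y,u\rangle$ satisfies the hypotheses of Lemma 3 with $e=0$ and $\eta=1$. Here (H1) comes from Lipschitz continuity, (H2) from (1.6) with a smaller $\delta$, and (H3) from (2.1).

For all small $v$, the function $q=\frac s2|z|^2-\langle v,x\rangle$ is $c$-Lipschitz on one small ball $W$. Since charts preserve $u$, Lemma 3 gives (1.4) with the $s$-convex function $g_v=g+q+\langle\bar y,u\rangle$.

*The amenable case: eliminating equations.* Assume (A) and $s>0$. There is an $e\in\mathbb R^n$ with

$$a:=\nabla_xF(0)e\in\operatorname{ri}\operatorname{dom}\theta.\tag{2.12}$$

Otherwise a hyperplane would separate the range of $\nabla_xF(0)$ from $\operatorname{dom}\theta$, and its normal would violate (1.3).

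Let $A$ be the span of $\operatorname{dom}\theta$, and let $P$ be the orthogonal projection onto $A^\perp$. Since $A^\perp\subset N_{\operatorname{dom}\theta}(0)$, (1.3) implies that $P\nabla_xF(0)$ maps onto $A^\perp$. Let $x'$ be the orthogonal projection of $x$ onto the kernel of this mapping, which contains $e$, and let $x''=PF(x,u)$. Then $\zeta=(x',x'',u)$ is a $\mathcal C^2$ coordinate system near $0$.

In these coordinates a subgradient $p$ becomes a vector $\widetilde p=(\widetilde v,\widetilde y)$, with $|\widetilde v|$ comparable to $|v|$ and with $Y$ unchanged. Because $u$ is preserved,

$$\langle p,z'-z\rangle=\langle\widetilde p,\zeta'-\zeta\rangle+O(|v|\,|\zeta'-\zeta|^2).$$

So (1.6) persists with new positive values of $s$ and $\delta$.

The function is infinite unless $x''=0$. Its restriction to $x''=0$ is $\theta|_A$ composed with a $\mathcal C^2$ mapping into $A$. This restriction inherits (1.6) and (2.12), and hence (1.3). We work with it, in the original notation, and restore $x''$ at the end. Thus we may assume $a\in\operatorname{int}\operatorname{dom}\theta$.

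*The amenable case: bending the remaining constraints.* Choose $\alpha,M_0,\eta>0$ such that

$$\theta\le M_0\ \text{ on }B(a,2\alpha),\qquad|\nabla F(0)w-a|\le\alpha/2\ \text{ when }|w-e|\le2\eta.$$

Write $\delta_0$ for the constant $\delta$ in (1.6). With $C$ from (2.2), choose $R>0$ so large that

$$R\eta\nu/4-2C(1+\nu)\ge s/8\quad\text{for all }\nu\ge\delta_0,\tag{2.13}$$

and then put $\delta=\min\{s/(16R),\ \eta\delta_0/8\}$. Define

$$H(\zeta)=\zeta-R|\zeta|^2e,\qquad\widetilde F=F\circ H,\qquad\widetilde f=\theta\circ\widetilde F.$$

The mapping $H$ preserves $u$ and has $\nabla H(0)=I$. Hence $\widetilde f$ satisfies (A), with the same multiplier set. Estimate (2.2) for $\widetilde f$ shows that it satisfies (H3).

To check (H1), take $\zeta\in\operatorname{dom}\widetilde f$ and $\zeta+tw$ in a small ball, with $|w-e|\le2\eta$. Then $|\widetilde F(\zeta)|\le\alpha$ and $\widetilde f(\zeta)\ge-1$. Also $\widetilde F(\zeta+tw)=\widetilde F(\zeta)+ta'$ for some $a'$ with $|a'-a|\le\alpha$. For $0\le t\le1$, convexity of $\theta$ gives

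$$\widetilde f(\zeta+tw)\le(1-t)\widetilde f(\zeta)+t\,\theta(\widetilde F(\zeta)+a')\le\widetilde f(\zeta)+(M_0+1)t.$$

Larger values of $t$ follow by subdividing the segment.

For (H2) we claim that, on a sufficiently small ball,

$$\widetilde f(\zeta')\ge\widetilde f(\zeta)+\langle\widetilde p,\zeta'-\zeta\rangle+\tfrac s8|\zeta'-\zeta|^2\quad\text{when }\widetilde p\in\partial\widetilde f(\zeta),\ \gamma(\widetilde p)\le2\delta.\tag{2.14}$$

Put $z=H(\zeta)$ and $z'=H(\zeta')$. Then $\widetilde p=p-2R\langle v,e\rangle\zeta$ for some $p=(v,y)\in\partial f(z)$, and we have the exact identity

$$\langle p,z'-z\rangle=\langle\widetilde p,\zeta'-\zeta\rangle-R\langle v,e\rangle|\zeta'-\zeta|^2.\tag{2.15}$$

On a small enough ball, independent of $p$,

$$\tfrac12|\zeta'-\zeta|^2\le|z'-z|^2\le2|\zeta'-\zeta|^2,\qquad|\gamma(\widetilde p)-\gamma(p)|\le\eta|v|/2.$$

The condition $\gamma(\widetilde p)\le2\delta$ therefore implies $\langle v,e\rangle\le2\delta-\eta|v|/2$. There are two cases.

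- If $|v|\le\delta_0$, combine (1.6) with (2.15). The resulting coefficient of $|\zeta'-\zeta|^2$ is at least $s/4-2R\delta\ge s/8$.
- If $|v|>\delta_0$, then $\langle v,e\rangle\le-\eta|v|/4$. Combine (2.2) with (2.15). The coefficient is at least $R\eta|v|/4-2C(1+|v|)$, which is at least $s/8$ by (2.13).

This proves (2.14). It follows that $\widetilde f-\frac s8|\zeta|^2-\langle\bar y,u\rangle$ satisfies all the hypotheses of Lemma 3 on a small ball, with the present $\delta$ and a suitable $M$. Let $g$ and $c$ be supplied by that lemma.

Let $X(\zeta)$ express the original decision variable in the final coordinates on the manifold $x''=0$. This mapping is $\mathcal C^2$. For one small closed ball $W$ and all small $v$, the function

$$q(\zeta)=\tfrac s8|\zeta|^2-\langle v,X(\zeta)\rangle$$

is $c$-Lipschitz and $(s/8)$-convex on $W$. Lemma 3 gives

$$\widetilde f-\langle v,X\rangle=\big(g+q+\langle\bar y,u\rangle+\iota_W\big)\circ\Phi,$$

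with the neighborhood and the chart constant independent of $v$.

Restore $x''$ by adding $\iota_{\{x''=0\}}$ to the strongly convex function on the right and letting $\Phi$ leave $x''$ unchanged. Composing with the two smooth coordinate changes, both of which preserve $u$, yields (1.4). $\square$

**Proof of the Corollary.** The functions $\varphi(\cdot,0)$ and $\varphi+\frac r2|u|^2$ satisfy (A). Strongly amenable functions are prox-regular and subdifferentially continuous [16, 13.32]. For such functions, tilt stability is equivalent to variational strong convexity for the subgradient $0$; see [12, Theorem 1.3] and [6, Theorem 5.1]. Part (a) thus follows from Theorem 1(b) with $m=0$.

For (b), we need only a single $r$ that serves all multipliers. The growth inequality furnished by (1.1) at one multiplier also holds at nearby multipliers. It persists, on adjusted neighborhoods, when $r$ is increased. Since $Y$ is compact and independent of $r$, the covering argument in Lemma 1 gives (1.6) for one $r$ and some $s>0$. Lemma 1 and Theorem 1(b) finish the proof. $\square$

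**Proof of Theorem 2.** For (a), write $f_0=f$ and $f_1=\widehat f$. Both vanish at $0$. Choose a closed ball $D$ around $0$ on which the agreement hypothesis holds, and on which both functions are $\ell$-Lipschitz and satisfy (2.1) with $\varepsilon=\delta/8$.

Given a small $x$ where they differ, let $f_i(x)$ be the smaller value, and let $x_0$ minimize $f_i+\delta|\cdot-x|$ over $D$. We have $f_i(x_0)\ge-\delta|x_0|/8$, so comparison with the origin gives $|x_0|\le3|x|$. Thus $x_0$ is interior to $D$, and by the sum rule $f_i$ has a subgradient there of norm at most $\delta$.

Consequently $f_0(x_0)=f_1(x_0)$ and $t=|x-x_0|>0$. Since $f_i(x)\ge f_i(x_0)+\delta t$ and the other function is larger at $x$, (2.3) holds with $M=2\ell$. Lemma 2 with $q=0$ proves (a).

For (b), use the construction in Lemma 3 with $e=0$ and $\eta=1$. Its convex function $g$ is $\delta$-Lipschitz and lies below $f$, so by (2.11) it agrees near $0$ with the function in (1.7).

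Let $x\in\Omega$ have foot $x_0=x-tb$. Every $p\in\partial g(x)$ satisfies $|p|\le\delta\le\langle p,b\rangle$. Hence $|b|=1$ and $\nabla g(x)=\delta b$. Along the whole ray from $x_0$ in direction $b$, the function $g$ then has slope $\delta$ and subgradient $\delta b$. Therefore

$$\Phi(x)=x+\tau b,\qquad\tau=\frac{f(x)-g(x)}\delta\le\Big(\frac L\delta-1\Big)t,\qquad g(\Phi(x))=f(x).$$

Outside $\Omega$ put $\tau=0$. Take a second point $x'$ near $0$, with its data marked by primes, and let $\Delta=|\Phi(x)-\Phi(x')|$. Nothing needs proof if both points are outside $\Omega$.

If both are in $\Omega$, say with $t\le t'$, monotonicity of $\partial g$ at $x-tb$ and $x'-tb'$ gives $t|b-b'|\le|x-x'|$. Hence

$$\Delta\le|x-x'|+\tau|b-b'|+|\tau-\tau'|\le(3L/\delta)|x-x'|.$$

If only $x'$ is in $\Omega$, the same bound holds with the middle term absent.

For the reverse bound, relabel so that $\tau\le\tau'$, and put $x''=x'+(\tau'-\tau)b'$. Then $\Phi(x')=x''+\tau b'$, and monotonicity gives $|x-x''|\le\Delta$. At points $w$ on the segment from $x'$ to $x''$,

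$$f(w)\ge g(w)=f(x_0')+\delta|w-x_0'|.$$

By (2.1), every $p\in\partial f(w)$ thus has $\langle p,b'\rangle\ge7\delta/8$. It follows that

$$\tfrac78\delta(\tau'-\tau)\le f(x'')-f(x')\le L\Delta+g(\Phi(x))-g(\Phi(x'))\le(L+\delta)\Delta.$$

Therefore $|x-x'|\le\Delta+\tau'-\tau\le(4L/\delta)\Delta$. $\square$

**Proof of Theorem 3.** We begin with a connectedness argument. Let $h$ be lower-$\mathcal C^1$ on $\mathbb R^n$ with bounded level sets. Suppose each stationary point has a neighborhood $U$ such that all stationary points in $U$ minimize $h$ over $U$. We claim that every stationary point is a global minimizer.

The stationary set $\Sigma$ is closed, and $\partial h$ is locally bounded with convex values and closed graph. Hence there is a bounded Lipschitz vector field $\Xi_h$ that vanishes on $\Sigma$ and satisfies

$$\langle p,\Xi_h(x)\rangle<0\quad\text{for }x\notin\Sigma,\ p\in\partial h(x).$$

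To obtain it, sum countably many local descent directions multiplied by bump functions with rapidly decreasing coefficients.

The forward trajectories of $\Xi_h$ are bounded, and $h$ strictly decreases along the nonconstant ones. By the usual Lyapunov argument, each trajectory clusters only at points of $\Sigma$, all at one level.

For a stationary value $\alpha$, the compact set $\Sigma\cap\{h=\alpha\}$ has a compact neighborhood $U$ in which all other points are nonstationary and have $h>\alpha$. Trajectories that enter the open set $\{x\in\operatorname{int}U\mid h(x)<\min_{\operatorname{bdry}U}h\}$ remain in it and have limiting level $\alpha$. The initial points with limiting level $\alpha$ therefore form a nonempty open set. Since $\mathbb R^n$ is connected, there is only one stationary value, which proves the claim.

The claim applies to $f$, so its stationary set is $S=\operatorname{argmin}f$. Normalize to $\min f=0$, and let $D=\{f\le1\}$. Choose a smooth, compactly supported $\chi$ equal to $1$ near $D$. As $v\to0$, the stationary points of $f-\chi\langle v,\cdot\rangle$ approach $S$. Cover $S$ by finitely many open subsets of $D$ on which variational convexity supplies the growth inequality with $s=0$. We see that the claim applies to $f-\chi\langle v,\cdot\rangle$ for all small $v$. Thus, for some $\delta>0$,

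$$f(x')\ge f(x)+\langle v,x'-x\rangle\quad\text{when }x,x'\in D,\ v\in\partial f(x),\ |v|\le\delta.$$

Let $g$ be the supremum of these affine functions of $x'$. It is convex, nonnegative and $\delta$-Lipschitz, with $g\le f$ on $D$. Given $x$ with $f(x)<1$, let $x_0$ minimize $f+\delta|\cdot-x|$, and put $t=|x-x_0|$. Then $x_0\in D$, and the sum rule gives $v\in\partial f(x_0)$ with $|v|\le\delta$ and $\langle v,x-x_0\rangle=\delta t$. Hence

$$g(x_0)=f(x_0),\qquad g(x)=f(x_0)+\delta t,\qquad t\le f(x)/\delta.$$

In particular, the convex set $\{g=0\}$ meets the open set $\{f<1\}$ exactly in the compact set $S$. Being connected, it equals $S$. So $S$ is convex and $g$ has bounded level sets.

The points $x_0$ serve as feet in Lemma 2, with $M$ a Lipschitz constant for $f$ on $D$. Inequality (2.4) follows from (2.1) and the convexity of $g$, because $t\to0$ as $x$ approaches $S$. We obtain a chart $\Phi$ around $S$ that fixes $S$ and satisfies $f=g\circ\Phi$. For small $\alpha>0$, it maps $\{f\le\alpha\}$ onto $\{g\le\alpha\}$.

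It remains to extend $\Phi$. For $h=f$ or $h=g$, the rate of decrease of $h$ along $\Xi_h$ is bounded away from zero on compact sets disjoint from $S$. So every trajectory outside $S$ crosses each positive level exactly once, at a time that is locally Lipschitz in the initial point and the level. Let $\pi_h(x)$ be the crossing point at level $\alpha$. Then $x\mapsto(\pi_h(x),h(x))$ is a locally bi-Lipschitz homeomorphism from $\{h\ge\alpha\}$ onto $\{h=\alpha\}\times[\alpha,\infty)$.

For $f(x)\ge\alpha$, redefine $\Phi(x)$ as the point at level $f(x)$ on the trajectory of $\Xi_g$ through $\Phi(\pi_f(x))$. The two definitions agree on $\{f=\alpha\}$, and any segment passing from one region to the other meets that set. The combined mapping is therefore locally Lipschitz, and the same reasoning applies to its inverse. It satisfies $f=g\circ\Phi$ on all of $\mathbb R^n$. $\square$

## References

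[1] Bangert, V., "Sets with positive reach," *Archiv der Mathematik* **38** (1982), 54–57.

[2] Benko, M., and Rockafellar, R.T., "Variational sufficiency and solution stability in optimization," arXiv:2602.18796 (2026).

[3] Bobkov, S.G., "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability* **27** (1999), 1903–1921.

[4] Boumal, N., Criscitiello, C., and Rebjock, Q., "Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares," arXiv:2604.07972 (2026).

[5] Fatkhullin, I., He, N., and Hu, Y., "Stochastic optimization under hidden convexity," arXiv:2401.00108 (2024).

[6] Gfrerer, H., "On second-order variational analysis of variational convexity of prox-regular functions," arXiv:2408.13795 (2024).

[7] Grüne, L., Sontag, E.D., and Wirth, F.R., "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes," *Systems & Control Letters* **38** (1999), 127–134.

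[8] Ioffe, A., and Schwartzman, E., "Parametric Morse lemmas for $C^{1,1}$-functions," *Contemporary Mathematics* **204** (1997), 139–147.

[9] Jongen, H.Th., Jonker, P., and Twilt, F., *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.

[10] Khanh, P.D., Mordukhovich, B.S., and Phat, V.T., "Variational convexity of functions and variational sufficiency in optimization," *SIAM J. Optimization* **33** (2023), 1121–1158.

[11] Kuo, T.-C., "On $C^0$-sufficiency of jets of potential functions," *Topology* **8** (1969), 167–171.

[12] Poliquin, R.A., and Rockafellar, R.T., "Tilt stability of a local minimum," *SIAM J. Optimization* **8** (1998), 287–299.

[13] Rockafellar, R.T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam Journal of Mathematics* **47** (2019), 547–561.

[14] Rockafellar, R.T., "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality," *Mathematical Programming* **198** (2023), 159–194.

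[15] Rockafellar, R.T., "Variational convexity and prox-regularity," version of 18 March 2024.

[16] Rockafellar, R.T., and Wets, R.J-B, *Variational Analysis*, Grundlehren der Mathematischen Wissenschaften 317, Springer-Verlag, 1997.
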